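# Beyond Symmetric Decomposability: Polynomial-Time Formulation Isomorphism for Indexed Models with Generic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-based evaluation of optimization models asks whether a generated LP/MILP instance equals a reference up to renaming. The question is as hard as graph isomorphism. ORGEval answers it efficiently when the reference is symmetric decomposable (SD), but ordinary models can violate SD however their data are sampled. We remove this condition for *indexed models*. These have finitely many families of variables and constraints, boundedly many indices per family, unordered index sets, and coefficients that are polynomial in real parameters. For every such model there is a computable $k$ such that, at all sizes and for generic parameter values, the $k$-variable Weisfeiler–Leman (WL) test decides isomorphism with any candidate. We then allow further index sets that carry arbitrary networks or time orders. No fixed WL dimension suffices in this setting. We give a polynomial-time algorithm under two conditions: color refinement determines the network and time indices of each variable and constraint, and either there is at most one unordered index set or their sizes satisfy no small polynomial relation. The underlying theorem covers both SD instances and graphs with bounded color classes. The exponents depend on the model, and our bounds on them are very large.

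## 1. Introduction

Benchmarks for large language models (LLMs) need an oracle that decides whether an answer is correct. In optimization modeling the answer is a linear or mixed-integer linear program (LP/MILP), and agreement of optimal values is weak evidence of correctness. Wang et al. (2026) therefore test *formulation isomorphism*: the generated instance must equal the reference after a permutation of rows and columns. Their evaluator, ORGEval, runs color refinement and is provably correct when the reference is symmetric decomposable (SD). They also show that random data yields SD when each variable has its own independently sampled coefficient.

These guarantees restrict which models a benchmark can contain. Interchangeable bins, machines or vehicles give variables with no coefficient of their own. SD tolerates such symmetry only when the interchangeable parts do not interact directly. A single family of constraints that balances the loads of two bins destroys it (Example D.1). Falling back on a general isomorphism algorithm gives up the polynomial time bound. This leaves a basic question: *does every model admit an efficient and provably correct evaluator once its data are sampled at random?*

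We answer yes for indexed models with generic real data. The starting point is that renaming the indices of a model permutes its variables, its constraints and its parameter entries. Such a renaming is usually not an automorphism of the instance, because it moves the numerical values. For generic data, however, it preserves which coefficients are equal. We show that this weaker symmetry bounds the WL dimension of the instance. The candidate may be any LP or MILP, and the test never uses its names or its code.

Many models also contain index sets that cannot be renamed, such as periods or the arcs of a given network. These can encode the graphs of Cai et al. (1992), which defeat every fixed WL dimension. We handle them by group-theoretic computation, with our first theorem as a subroutine. Earlier work is discussed in Appendix A.

Our contributions are as follows.

- For every indexed model, a WL test of fixed dimension is complete at all sizes and for all generic data, against arbitrary candidates (Theorem 3.3 and Corollary 3.4).
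- We give a polynomial-time isomorphism test for instances in which boundedly many nodes share a color and a set of renamable indices. It requires at most one renamable index set, or a non-resonance condition on their sizes (Theorem 3.6). It applies to arbitrary network and time structure whose indices are determined by color refinement (Corollary 3.7).
- We show how a benchmark can check these hypotheses, and that genericity and the dependence of the dimension on the model cannot be removed (Section 4).

## 2. Background and Problem Formulation

### 2.1. Background

A *structure* $A$ of arity $a\ge2$ is a finite set $N$ of nodes with a label $\ell(\bar u)$ on every $\bar u\in N^a$. An isomorphism is a bijection that preserves labels.

An LP/MILP instance is a structure of arity two whose nodes are its variables and constraints. Bounds are written as constraints. The diagonal label of a variable is its type and cost, and that of a constraint is its sense and right-hand side. A constraint and a variable are labelled, in either order, by their matrix entry. All other pairs are labelled zero. Isomorphism of these structures is formulation isomorphism in the sense of Wang et al. (2026). Labels are compared exactly, and a comparison counts as one step.

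**Definition 2.1 (WL Equivalence).** For $k\ge a$, let $\equiv_k$ be the largest relation on tuples of length at most $k$ such that $(A;\bar u)\equiv_k(B;\bar u')$ implies the following.

- **(W1)** The tuples have the same length, the same equalities among entries, and the same labels on corresponding $a$-tuples of entries.
- **(W2)** Selecting the same sequence of at most $k$ positions from both tuples, repetitions allowed, gives related tuples.
- **(W3)** If the length is less than $k$, there is a bijection $\beta$ from the nodes of $A$ to those of $B$ with $(A;x,\bar u)\equiv_k(B;\beta(x),\bar u')$ for all $x$.

We write $A\equiv_kB$ when the empty tuples are related, and omit the structure when both tuples lie in $A$.

This is an equivalence relation, and $\equiv_{k+1}$ implies $\equiv_k$ on tuples of length at most $k$. It is equivalence in $k$-variable counting logic. The *$k$-variable WL test*, usually called $(k-1)$-dimensional, computes it in time $n^{O(k)}$ on $n$ nodes (Cai et al., 1992; Hella, 1996). In arity two, the *color* of a node is its $\equiv_2$-class. This is the output of color refinement.

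### 2.2. Problem Formulation

**Definition 2.2 (Indexed Model).** An indexed model of width $d\ge1$ has $q$ disjoint index sets $V_1,\dots,V_q$ of arbitrary finite sizes, real parameter arrays over these sets, and $\nu$ families of variables and constraints. It satisfies three conditions.

1. Each family has a fixed type or sense. Its members are indexed by tuples or sets of at most $d$ indices, selected only by equality tests such as $i\ne j$.
2. Every cost, right-hand side and matrix entry is a polynomial in the parameter entries. It may depend on the sizes and may sum over whole index sets.
3. Renaming the indices of a node or pair of nodes by $\pi\in G=\prod_i\operatorname{Sym}(V_i)$ renames the parameter entries in its polynomial by $\pi$.

Condition 3 holds for any model written with sums, products and equality tests on indices. A model may have no parameters at all on some index set, as with identical bins.

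**Definition 2.3 (Generic Data).** Parameter values are *generic* if distinct coefficient polynomials of the instance, including the zero polynomial, take distinct values.

Our task is to decide whether a reference instance $A$ is isomorphic to an arbitrary candidate instance $B$. As in ORGEval, the verdict concerns the sampled instance and does not cover reformulations that change the matrix.

## 3. Methodology

### 3.1. Indexings

The following definition isolates what we use about a model.

**Definition 3.1 (Indexing).** A *$d$-indexing* of a structure consists of disjoint sets $V_1,\dots,V_q$ with union $V$, an action of $G=\prod_i\operatorname{Sym}(V_i)$ on the nodes, and a *support* $\operatorname{supp}(v)\subseteq V$ of size at most $d$ for each node $v$. For all $\pi\in G$ we require:

- **(I1)** $\operatorname{supp}(\pi v)=\pi\operatorname{supp}(v)$;
- **(I2)** if $\pi$ fixes $\operatorname{supp}(v)$ pointwise, then $\pi v=v$;
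- **(I3)** if $\ell(\bar u)=\ell(\bar u')$, then $\ell(\pi\bar u)=\ell(\pi\bar u')$.

The *multiplicity* is the largest number of nodes with the same support. In arity two, the *color multiplicity* is the largest number of nodes with the same support and the same color.

An algorithm receives an indexing as the sets $V_i$, the supports and the action of transpositions.

By (I3), each $\pi\in G$ permutes the labels that occur. Hence $G$ normalizes $\operatorname{Aut}(A)$, and

$$\bar u\equiv_k\bar u'\iff\pi\bar u\equiv_k\pi\bar u'. \tag{1}$$

By (I2), $\pi v$ depends only on the restriction of $\pi$ to $\operatorname{supp}(v)$.

**Lemma 3.2.** *At generic data, an instance of an indexed model has a $d$-indexing of multiplicity at most $\nu d^d$.*

*Proof.* Let the support of a node be the set of its indices, and let $G$ rename indices. Then (I1) and (I2) hold, and each family has at most $d^d$ members with a given support. Two coefficients have equal values exactly when their polynomials are equal. Renaming parameter entries preserves equality of polynomials, which gives (I3). ∎

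### 3.2. A WL Test That Is Complete for Every Indexed Model

**Theorem 3.3.** *There is a computable $k=k(a,d,s,q)$ with the following property. If $A$ has arity $a$ and a $d$-indexing with $q$ sets and multiplicity at most $s$, then for every structure $B$,*

$$A\equiv_kB\iff A\cong B.$$

*For fixed $a,d,s,q$, given the indexing, one can compute in polynomial time an isomorphism (if one exists) and generators of $\operatorname{Aut}(A)$.*

The proof, in Appendix B, maps the nodes of $A$ into $B$ one at a time without backtracking. To see that the next node has a valid image, we count the conflicts of each possible image with the earlier choices. In $A$, symmetry forces this count to take boundedly many values. Boundedly many of its moments then certify a conflict-free image, and the WL test transfers these moments to $B$.

With Lemma 3.2 we obtain our first main result.

**Corollary 3.4.** *For every indexed model there is a $k$, computable from $d$, $q$ and $\nu$, with the following property. At all sizes and for all generic data, the $k$-variable WL test accepts an LP/MILP candidate if and only if it is isomorphic to the reference instance.*

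### 3.3. Networks and Ordered Index Sets

Bounded multiplicity fails when nodes have indices that cannot be renamed. We now assume only bounded color multiplicity.

**Definition 3.5 (Non-Resonance).** A size vector $(|V_1|,\dots,|V_q|)$ is *$\kappa$-nonresonant* if it is not a zero of any nonzero integer polynomial of degree at most $d$ whose coefficients have absolute value at most $\kappa$.

**Theorem 3.6.** *For fixed $d,s,q$ there are a computable $\kappa$ and a polynomial-time algorithm for the following problem. The input is a structure $A$ of arity two, a $d$-indexing of $A$ with $q$ sets and color multiplicity at most $s$, and an arbitrary structure $B$. Either $q\le1$ or the size vector is $\kappa$-nonresonant. The algorithm decides whether $A\cong B$, and if so returns an isomorphism and generators of $\operatorname{Aut}(A)$.*

For $q=0$ this is the classical theorem on bounded color classes (Babai, 1979; Furst et al., 1980). For $q=d=s=1$ it covers all SD instances (Example D.2). In general both the number of color classes and their sizes are unbounded.

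**Algorithm 1** Isomorphism under bounded color multiplicity

1. Color $A$ and $B$. If the color counts differ, return *Not equivalent*.
2. Let $\Phi$ be the coset of all color-preserving bijections.
3. For each union $C$ of at most two $G$-orbits of color classes:
   - Label the tuples over $C$, of a suitable fixed length, by their coefficients and by their orbits under the group of $\Phi$. Label the corresponding tuples of $B$ likewise.
   - Compute all isomorphisms between these two structures by Theorem 3.3. If there are none, return *Not equivalent*.
   - Keep the members of $\Phi$ that restrict to one of these isomorphisms.
4. Return *Equivalent*.

The difficulty lies in step 3. Orbits on short tuples do not determine a permutation group in general, as the alternating and symmetric groups show. Appendix C proves that they do determine the groups that arise here, however many color classes have been processed.

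To apply the theorem, extend Definition 2.2 by *structured* index sets. These come with arbitrary discrete data, such as a graph or a time order. The discrete data may decide which members of a family exist and what their polynomials are. The $q$ original sets are now called *free*, and invariance under renaming is required only for them. An instance is *anchored* if nodes of the same color have the same set of structured indices.

**Corollary 3.7.** *Fix a model with structured index sets. For anchored instances with generic real data and arbitrary discrete data, isomorphism with any candidate is decidable in polynomial time, provided that there is at most one free set or the sizes of the free sets are $\kappa$-nonresonant. Here $\kappa$ depends only on $d$, $q$ and $\nu$.*

*Proof.* Take the support of a node to be its set of free indices. This is an indexing, as in Lemma 3.2. Nodes with the same color and support have the same set of indices, so there are at most $\nu d^d$ of them. Apply Theorem 3.6. ∎

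*Remark.* Only boundedly many polynomials are excluded by Definition 3.5. Sizes drawn independently from $\{1,\dots,T\}$ are therefore nonresonant with probability $1-O(1/T)$. Two free sets of equal size can be merged by letting one symmetric group act on both, which multiplies $s$ by at most $4^d$.

## 4. Consequences for Benchmark Construction

### 4.1. Sampling and Certifying a Reference

**Proposition 4.1.** *Parameter values drawn from any distribution with a joint density are generic almost surely. Suppose instead that the instance has $n$ nodes, its polynomials have degree at most $\delta$, and the entries are drawn independently and uniformly from sets of size at least $Q$. Then the values are generic with probability at least $1-\delta n^4/Q$.*

*Proof.* There are at most $n^4$ pairs of distinct polynomials. Each difference vanishes on a null set. In the discrete case it vanishes with probability at most $\delta/Q$ (Schwartz, 1980). ∎

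Thus $O(\log n)$ random bits per parameter suffice for a fixed model. A benchmark can also certify each reference after sampling. Conditions (I1)–(I3), both multiplicities and non-resonance are checkable in polynomial time. So is the condition in Definition B.1, which may certify a smaller $k$ for the instance at hand.

### 4.2. Limits of the Guarantees

**Proposition 4.2.**

1. *No single $k$ works in Corollary 3.4 for all indexed models.*
2. *No fixed WL test can replace the algorithm of Theorem 3.6, even for $q=0$ and $s=16$.*
3. *There is an indexed model of width one for which, with arbitrary 0/1 data, no fixed WL test is complete and formulation isomorphism is graph-isomorphism-complete.*

*Proof.* Encode a colored graph by a variable for each vertex, with the color as its cost, and a constraint $x_u+x_v\le1$ for each edge. Graphs related by $\equiv_{2k}$ give instances related by $\equiv_k$, since an edge is named by two vertices. For every $k$, Cai et al. (1992) construct non-isomorphic graphs related by $\equiv_{2k}$ whose color classes have size at most four.

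Each resulting instance is a model without indices, which proves 1. Its color classes have size at most 16, which proves 2. For 3, take the model with constraints $\sum_ja_{ij}x_j\le1$ and costs $c_j=0$. Its instances are arbitrary bipartite graphs. These include the encodings of all uncolored graphs, and the colors of the graphs above can be replaced by standard gadgets. ∎

We do not prove a guarantee for all models under random 0/1 data. We also do not know whether non-resonance is needed in Theorem 3.6. Our bounds on the exponents are far too large for direct implementation, and we report no experiments.

## 5. Conclusion

For indexed models with generic data, polynomial-time certified evaluation does not depend on symmetric decomposability. A WL test whose dimension is determined by the model is complete at every size. Arbitrary network and time structure can be added at polynomial cost when the instance is anchored and the free sizes meet the condition of Theorem 3.6. Finding the smallest sufficient dimension for the models used in practice is a natural next step.

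## A. Related Work

**Formulation equivalence.** The closest work is ORGEval (Wang et al., 2026), whose SD condition extends the unfoldable condition of Chen et al. (2022). EquivaMap (Zhai et al., 2025), ReformMatch (Nguyen et al., 2026) and FLARE (Robbins et al., 2026) target broader notions of equivalence. They search for a mapping or a proof, and the search can end inconclusively. We keep the narrower notion and obtain complete tests.

**Graph isomorphism.** The general problem has quasipolynomial algorithms (Babai, 2016), with improved exponents announced by Hajiaghayi and JafariRaviz (2026) and in arXiv:2612.39483. These bounds remain superpolynomial. Arvind et al. (2017) and Kiefer et al. (2015) characterize the graphs identified by color refinement, and Lichter et al. (2024) study identification in higher dimensions. Random and randomly perturbed graphs are treated by Babai et al. (1980) and Anastos et al. (2024). There the randomness breaks most symmetry, whereas the instances considered here can keep very large automorphism groups. Algorithm 1 follows the tower-of-groups scheme of Babai (1979) and Furst et al. (1980). Other extensions of that approach bound the degree or the generalized color valence (Luks, 1982; Schweitzer, 2014). We assume no such bound.

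**Model theory and borrowed techniques.** When $G$ fixes every label, the identification statement of Theorem 3.3 is close to known quasi-finite axiomatizability theorems (Ahlbrandt and Ziegler, 1986; Hrushovski, 1989; Cherlin and Hrushovski, 2003). We do not claim that special case as new. Those theorems concern structures with boundedly many types, while generic data creates unboundedly many. The idea of combining an enumeration with a well-quasi-order is due to Ahlbrandt and Ziegler. Our moment argument replaces the coordinatization theory used in that literature. The words in Step 3 of Lemma C.2 adapt Moore's proof that simplicial groups satisfy the Kan condition (May, 1967). They are a non-commutative counterpart of the hollow-shadowed crystals of Ciardo and Živný (2023).

## B. Proof of Theorem 3.3

For $X\subseteq V$, let $N[X]$ be the set of nodes with support contained in $X$. It has at most $s(|X|+1)^d$ elements. A set of nodes that appears inside a tuple is listed in any fixed order.

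### B.1. Ordering the Nodes

Fix a linear order on $V$. Write $Z\prec Y$ if the largest element of the symmetric difference of $Z$ and $Y$ lies in $Y$. Order the nodes by their supports under $\prec$, breaking ties arbitrarily. Let $I_v$ be the set of nodes before $v$.

The set $Y=\operatorname{supp}(v)$ cuts $V\setminus Y$ into $|Y|+1$ possibly empty intervals, numbered from the bottom. A *cell* of $v$ is the intersection of one of these intervals with one $V_i$. There are at most $p=q(d+1)$ cells. We use the following immediate fact.

> (∗) Whether $Z\prec Y$ depends only on $Z\cap Y$ and on which intervals $Z$ meets.

Let $H_v\le G$ be the product of the symmetric groups of the cells. It fixes all nodes with support $Y$, so by (∗) it maps $I_v$ onto itself. The $H_v$-orbit of a support is determined by its intersection with $Y$ and its number of points in each cell. Hence $H_v$ has at most

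$$R=s\,2^d(d+1)^p$$

orbits on $N$.

### B.2. A Checkable Condition

For $r\ge a$, put

$$m(r)=2Rrd,\qquad K(r)=s(m(r)+1)^d+2Rr .$$

Let $f$ map a set $J$ of nodes of $A$ into $B$. A node $w$ of $B$ *$r$-matches $v$ over $f$* if

$$(A;v,\bar u)\equiv_r(B;w,f\bar u)$$

for every tuple $\bar u$ over $J$ of length less than $r$. When $f$ is the inclusion of $J$ in $A$, we say "over $J$".

**Definition B.1.** The structure $A$ is *$r$-settled* if the following holds whenever $|X|\le m(r)$, $v\in N[X]$ and $J=I_v\cap N[X]$. Every node $w$ of $A$ that $r$-matches $v$ over $J$ satisfies $(v,J)\equiv_{K(r)}(w,J)$.

For fixed $r$ this can be checked in polynomial time.

**Lemma B.2.** *There is a computable $r^*=r^*(a,d,s,q)$ such that $A$ is $r$-settled for some $r$ with $a\le r\le r^*$.*

*Proof.* Put $r_1=a$ and $r_{i+1}=K(r_i)$. Suppose that $A$ is not $r_i$-settled for $i=1,\dots,t$, and choose witnesses $(X_i,v_i,w_i)$. Write

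$$J_i=I_{v_i}\cap N[X_i],\qquad Y_i=\operatorname{supp}(v_i),\qquad S_i=Y_i\cup\operatorname{supp}(w_i).$$

Say that witnesses $i$ and $j$ have the same *shape* if there is an order-preserving bijection $S_i\to S_j$ with two properties.

- It respects the index sets, maps $Y_i$ onto $Y_j$, and maps $X_i\cap S_i$ onto $X_j\cap S_j$.
- Its extensions to $G$ send $v_i$ to $v_j$ and $w_i$ to $w_j$. They also send the predecessors of $v_i$ with support $Y_i$ onto the predecessors of $v_j$ with support $Y_j$.

The number of shapes has a computable bound. Indeed $|S_i|\le2d$, so the first property defines boundedly many classes. The second splits each class into at most $s^2\,2^s$ parts.

Let $z_i\in\mathbb N^p$ count the points of $X_i\setminus S_i$ in each cell of $v_i$. Cells are listed by interval number and index set, padding with zeros. The entries of $z_i$ are at most $m(r_i)$.

Suppose that $i<j$ have the same shape and $z_i\le z_j$ coordinatewise. Extend the bijection $S_i\to S_j$ to some $\pi\in G$ that maps $X_i\setminus S_i$ into $X_j\setminus S_j$, cell by cell. By (∗), $\pi J_i\subseteq J_j$. Since $|J_i|<K(r_i)\le r_j$ and $w_j$ $r_j$-matches $v_j$ over $J_j$, we have

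$$(v_j,\pi J_i)\equiv_{r_j}(w_j,\pi J_i).$$

By (1), $(v_i,J_i)\equiv_{r_j}(w_i,J_i)$. As $r_j\ge K(r_i)$, this contradicts the choice of witness $i$.

So no such pair $i<j$ exists. Consider all finite sequences of shapes and vectors that have no such pair and whose $i$-th vector has entries at most $m(r_i)$. They form a finitely branching tree. Dickson's lemma says that every infinite sequence in $\mathbb N^p$ has indices $i<j$ with $z_i\le z_j$. Applied to a shape that occurs infinitely often, it shows that the tree has no infinite branch. By König's lemma the tree is finite, and exhaustive search computes its height $t^*$. Take $r^*=r_{t^*+1}$. ∎

### B.3. Extending a Partial Isomorphism

Assume that $A$ is $r$-settled, write $K=K(r)$, and let $A\equiv_KB$. A map $f$ from an initial segment $I$ of $N$ into $B$ is *good* if, for every $u\in I$, the node $f(u)$ $r$-matches $u$ over $f|_{I_u}$.

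**Lemma B.3.** *If $f$ is good, $|X|\le m(r)$ and $J=I\cap N[X]$, then $(A;J)\equiv_K(B;fJ)$.*

*Proof.* We add the nodes of $J$ in order. For the empty set the claim is $A\equiv_KB$. Let $u$ be the next node and $J'=I_u\cap N[X]$, and assume $(A;J')\equiv_K(B;fJ')$. By (W3) there is a node $w$ of $A$ with

$$(A;w,J')\equiv_K(B;f(u),fJ').$$

Since $f$ is good, $w$ $r$-matches $u$ over $J'$. Since $A$ is $r$-settled, $(u,J')\equiv_K(w,J')$. Transitivity completes the step. ∎

**Lemma B.4.** *Every good map extends to an isomorphism $A\to B$.*

*Proof.* Let $f$ be good on $I_v$. We find an image for $v$. Let $\mathcal U$ be the set of tuples over $I_v$ of length less than $r$. For nodes $x$ of $A$ and $y$ of $B$, define

$$b(x)=\#\{\bar u\in\mathcal U:(A;x,\bar u)\not\equiv_r(A;v,\bar u)\},$$

$$b'(y)=\#\{\bar u\in\mathcal U:(B;y,f\bar u)\not\equiv_r(A;v,\bar u)\}.$$

We need a node $y$ with $b'(y)=0$.

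The group $H_v$ fixes $v$ and permutes $\mathcal U$. By (1), $b$ is constant on its orbits. So $b$ takes at most $R$ values, one of which is $b(v)=0$.

Next we claim that

$$\sum_xb(x)^j=\sum_yb'(y)^j\qquad(0\le j\le2R). \tag{2}$$

Expand both sides as sums over $(\bar u_1,\dots,\bar u_j)\in\mathcal U^j$. The term on the left counts the nodes $x$ with $(A;x,\bar u_i)\not\equiv_r(A;v,\bar u_i)$ for all $i$. The term on the right is the corresponding count in $B$.

The concatenation $\bar u_1\cdots\bar u_j$ has length less than $K$, and its supports cover at most $m(r)$ indices. By Lemma B.3 and (W2), it is related by $\equiv_K$ to its image under $f$. The bijection in (W3) then matches the nodes counted by the two terms. This proves (2).

Now let

$$P(t)=(1-t)\prod_\beta(t-\beta)^2,$$

where $\beta$ runs over the nonzero values of $b$. Its degree is less than $2R$, so (2) gives

$$\sum_yP(b'(y))=\sum_xP(b(x))\ge P(0)>0 .$$

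But $P(t)\le0$ for every $t\ge1$. Hence $b'(y)=0$ for some $y$, and setting $f(v)=y$ keeps $f$ good.

Repeating this step gives a good map on all of $N$. Consider any $a$-tuple and apply the matching condition to its latest node. By (W1) and (W2), $f$ preserves its label and its equalities. So $f$ is injective and preserves labels. It is bijective because $A\equiv_KB$ forces equal cardinalities. ∎

### B.4. Completing the Proof

Put $k=K(r^*)$. If $A\equiv_kB$, Lemmas B.2 and B.4 extend the empty map to an isomorphism. The converse is immediate.

The construction is a polynomial-time algorithm. Find $r$ by testing Definition B.1, compute $\equiv_r$ and $\equiv_K$, and at each step search for a node $y$ with $b'(y)=0$.

To compute $\operatorname{Aut}(A)$, take $B=A$. For each $v$ and each $w$ that $r$-matches $v$ over $I_v$, extend the good map that fixes $I_v$ and sends $v$ to $w$. Every automorphism fixing $I_v$ pointwise sends $v$ to such a node $w$. These extensions therefore contain coset representatives for the whole chain of pointwise stabilizers, and they generate $\operatorname{Aut}(A)$. ∎

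## C. Proof of Theorem 3.6

In Sections C.1 and C.2, $A$ has arity two and a $d$-indexing in which at most $s$ nodes share a support and a *diagonal label*. The size condition of Theorem 3.6 holds, with $\kappa$ chosen in Step 1 below. We keep the node order, the cells and the groups $H_v$ from Section B.1. The set $N[X]$ may now be large even when $X$ is small.

### C.1. Confining an Automorphism

Call a vector $(m_1,\dots,m_c)$ *$M$-separating* if the number

$$\sum_{j\in\mathbb N^c,\ |j|\le d}\alpha_j\prod_i\binom{m_i}{j_i}$$

determines the integers $\alpha_j\in[0,M]$.

A single number $m\ge3dM$, with $M\ge1$, is $M$-separating. Indeed $\binom mj\ge(M+1)\binom m{j-1}$ for $1\le j\le d$, so $\binom mj>M\sum_{i<j}\binom mi$.

**Lemma C.1.** *Let $X\subseteq W\subseteq V$. Partition $W\setminus X$ into parts, each inside one index set, whose sizes form an $s(|X|+1)^d$-separating vector. Let $G'$ be the product of the symmetric groups of the parts. Let $\Gamma$ be a group of permutations of $N[W]$ that preserves diagonal labels and is normalized by $G'$.*

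*If $g\in\Gamma$ maps $P\subseteq N[X]$ into $N[X]$, then some element of $\Gamma$ agrees with $g$ on $P$ and maps $N[X]$ onto itself.*

*Proof.* Take $u\in N[X]\setminus P$, and put

$$O=\{\gamma u:\gamma\in\Gamma,\ \gamma|_P=\mathrm{id}\},\qquad O'=gO=\{\gamma u:\gamma\in\Gamma,\ \gamma|_P=g|_P\}.$$

The group $G'$ fixes $N[X]$ pointwise and normalizes $\Gamma$. Hence both sets are $G'$-invariant. All their members have the diagonal label of $u$.

For $Z\subseteq W\setminus X$, count the nodes $x\in O$ with $\operatorname{supp}(x)\setminus X=Z$. By invariance, the count depends only on the vector $j$ of the sizes of $Z$ in the parts. Call it $\alpha_j$, and define $\alpha'_j$ from $O'$ in the same way. Both are at most $s(|X|+1)^d$.

Since $|O|=|O'|$, separation gives $\alpha'_0=\alpha_0\ge1$. So some $\gamma\in\Gamma$ agrees with $g$ on $P$ and sends $u$ into $N[X]$. Replace $g$ by $\gamma$, add $u$ to $P$, and repeat. In the end $N[X]$ is mapped into itself, and hence onto itself. ∎

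### C.2. From Local to Global Automorphisms

**Lemma C.2.** *There is a computable $\rho=\rho(d,s,q)$ with the following property. Let $v,w$ be nodes and let $I$ be an $H_v$-invariant set of nodes. Suppose that for every $X$ with $|X|\le\rho$, some automorphism fixes $I\cap N[X]$ pointwise and sends $v$ to $w$. Then some automorphism fixes $I$ pointwise and sends $v$ to $w$.*

*Proof.* We first obtain a permutation that preserves supports on a bounded set of indices. We then spread it over all of $V$.

**Setup.** Put $L=d(2d+1)$. For a set $S\subseteq V$, define $t_1,\dots,t_{pL}$ by

$$t_x=1+3ds\,(|S|+pL+t_1+\dots+t_{x-1}+1)^d,$$

and let $t(S)$ be their sum.

Start with $S=\operatorname{supp}(v)\cup\operatorname{supp}(w)$. While some cell of $v$ has at least one but fewer than $t(S)$ points outside $S$, add those points to $S$. This happens at most $p$ times, so the final $|S|$ has a computable bound.

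The nonempty remainders of the cells partition $V\setminus S$. We call them *large cells*, and each has at least $t(S)$ points. Let $H\le H_v$ be the product of their symmetric groups. It fixes $N[S]$ pointwise and preserves $I$.

Choose $L$ disjoint blocks in every large cell. Number all the blocks $T_1,\dots,T_e$, where $e\le pL$, and take $|T_x|=t_x$. Choose $u_x\in T_x$, and put

$$U=\{u_1,\dots,u_e\},\qquad W_x=S\cup U\cup T_1\cup\dots\cup T_x\quad(0\le x\le e).$$

Let $\rho_0$ be a computable bound on $|W_e|$.

Let $\Gamma_x$ be the group of label-preserving permutations of $N[W_x]$ that fix $I\cap N[W_x]$ pointwise and preserve $\operatorname{supp}(\cdot)\cap\{u_{x+1},\dots,u_e\}$.

**Step 1: some element of $\Gamma_e$ sends $v$ to $w$.** Suppose that the vector $(|V_i\setminus W_e|)_i$ is not $s(|W_e|+1)^d$-separating. Subtract two representations of the same number and multiply by $d!$. This gives an integer polynomial of degree at most $d$ that vanishes at $(|V_i|)_i$. It is nonzero, because products of shifted binomial coefficients are linearly independent. Its coefficients have a computable bound, which we take as $\kappa$. Non-resonance therefore gives separation.

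Put $\rho=\max(\rho_0,\kappa)$. If $q\le1$ and $|V|\le\kappa$, the lemma follows at once by taking $X=V$. If $q=1$ and $|V|>\kappa$, non-resonance holds by Cauchy's bound on roots. So we may assume separation.

The automorphisms fixing $I\cap N[W_e]$ pointwise form a group normalized by $\prod_i\operatorname{Sym}(V_i\setminus W_e)$. By hypothesis, one of them sends $v$ to $w$. Lemma C.1, with $W=V$, $X=W_e$ and $P=\{v\}$, gives one that also preserves $N[W_e]$. Its restriction lies in $\Gamma_e$.

**Step 2: some element of $\Gamma_0$ sends $v$ to $w$.** Suppose that $\Gamma_x$ has such an element, with $x\ge1$. The group $\operatorname{Sym}(T_x)\le H$ normalizes $\Gamma_x$, by (I3) and the invariance of $I$. Put

$$X_0=W_x\setminus T_x,\qquad X_1=X_0\cup\{u_x\}=W_{x-1}.$$

By the choice of $t_x$, both $t_x$ and $t_x-1$ are $s(|X_1|+1)^d$-separating. Apply Lemma C.1 in $N[W_x]$ twice: first with $X=X_0$ and $P=\{v\}$, then with $X=X_1$ and $P=N[X_0]$.

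The resulting element sends $v$ to $w$ and preserves both $N[X_0]$ and $N[X_1]$. On $N[X_1]$ it therefore preserves whether $u_x$ belongs to the support. So its restriction lies in $\Gamma_{x-1}$.

By induction we obtain $g\in\Gamma_0$ with $gv=w$. This permutation of $N[S\cup U]$ preserves $\operatorname{supp}(\cdot)\setminus S$.

**Step 3: spreading $g$.** Let $Z\subseteq V\setminus S$ with $|Z|\le2d$. Let $\Gamma(Z)$ be the group of label-preserving permutations of $N[S\cup Z]$ that preserve $\operatorname{supp}(\cdot)\setminus S$ and fix $I\cap N[S\cup Z]$ pointwise. For $Z'\subseteq Z$, restriction is a homomorphism $\Gamma(Z)\to\Gamma(Z')$.

A *placement* of $Z$ is an injection $\varphi:Z\to U$ that keeps each point in its large cell. Extend it to some $\pi\in H$, and let $g_\varphi$ be the restriction of $\pi^{-1}g\pi$ to $N[S\cup Z]$. By (I2), it does not depend on the extension. By (I3) and the invariance of $I$, it lies in $\Gamma(Z)$. Its restriction to $N[S\cup Z']$ is $g_{\varphi|Z'}$.

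Let $F(Z)$ be the free group on the placements of $Z$. Restricting every letter gives homomorphisms $F(Z)\to F(Z')$. The evaluation maps $\operatorname{ev}:F(Z)\to\Gamma(Z)$, defined by $\varphi\mapsto g_\varphi$, commute with restriction.

We construct words $\omega_Z\in F(Z)$ such that $\omega_\emptyset$ is the empty placement and

$$\omega_Z|_{Z-z}=\omega_{Z-z}\qquad(z\in Z). \tag{3}$$

Name the $L$ points of $U$ in each large cell $c_{j,i}$, for $1\le i\le j\le2d$. We use induction on $j=|Z|$, with $\omega_Z$ involving only points whose first subscript is at most $j$.

List $Z=\{z_1,\dots,z_j\}$ and start with $\omega=1$. For $i=1,\dots,j$, put

$$\eta=(\omega|_{Z-z_i})^{-1}\,\omega_{Z-z_i}\in F(Z-z_i).$$

Form $\hat\eta\in F(Z)$ by extending each letter of $\eta$ so that $z_i$ goes to the point $c_{j,i}$ of its large cell. That point does not yet occur in $\eta$, so the new letters are placements. Replace $\omega$ by $\omega\hat\eta$. Now $\omega|_{Z-z_i}=\omega_{Z-z_i}$.

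The equations already obtained for $h<i$ survive. Before the replacement we had $\omega|_{Z-z_h}=\omega_{Z-z_h}$, so (3) for smaller sets gives

$$\eta|_{Z-z_i-z_h}=\omega_{Z-z_i-z_h}^{-1}\,\omega_{Z-z_i-z_h}=1 .$$

The word $\hat\eta|_{Z-z_h}$ is obtained from this one by the same letterwise extension, so it is also trivial. After step $j$, take $\omega_Z=\omega$. This proves (3).

Finally, define

$$\gamma(u)=\operatorname{ev}(\omega_{\operatorname{supp}(u)\setminus S})(u)\qquad(u\in N).$$

By (3), $\gamma$ agrees with $\operatorname{ev}(\omega_Z)$ on $N[S\cup Z]$ whenever $|Z|\le2d$. Any two nodes lie in such a set. Hence $\gamma$ is injective, preserves all labels and fixes $I$ pointwise. On $N[S]$ it equals $g$, so $\gamma v=w$. ∎

**Lemma C.3.** *Let $C$ be a set of nodes invariant under $G$ and $\operatorname{Aut}(A)$, and let $f$ be a permutation of $C$. Suppose that $f$ agrees with some automorphism on $C\cap N[X]$ whenever $|X|\le\rho+d$. Then $f$ extends to an automorphism.*

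*Proof.* We go through the nodes $v\in C$ in order. Suppose that an automorphism $\gamma$ agrees with $f$ on $I=C\cap I_v$. This set is $H_v$-invariant. Put $w=\gamma^{-1}f(v)$.

For $|X|\le\rho$, choose an automorphism $\gamma_X$ that agrees with $f$ on $C\cap N[X\cup\operatorname{supp}(v)]$. Then $\gamma^{-1}\gamma_X$ fixes $I\cap N[X]$ pointwise and sends $v$ to $w$. Lemma C.2 gives an automorphism $\gamma'$ that fixes $I$ pointwise and sends $v$ to $w$. So $\gamma\gamma'$ agrees with $f$ on $I\cup\{v\}$. ∎

### C.3. Correctness of Algorithm 1

We use the following standard facts (Furst et al., 1980; Seress, 2003). Given generators of a permutation group and an invariant set $C$, one can compute in polynomial time:

- the orbits on tuples of any fixed length;
- generators of the pointwise stabilizer of $C$;
- an element with a prescribed restriction to $C$, if one exists;
- a generating set whose size is at most the square of the degree.

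Color $A$ and $B$ together, and reject if the color counts differ. Otherwise add the colors to the diagonal labels. This does not change the isomorphisms, and (I3) still holds by (1). At most $s$ nodes of $A$ now share a support and a diagonal label.

**Classes have bounded multiplicity.** A *class* is the union of a $G$-orbit of color classes. Let $Q$ be the color class of a node $u$. The pointwise stabilizer of $\operatorname{supp}(u)$ in $G$ preserves $Q$ and has at most $2^d(d+1)^q$ orbits on supports. So $Q$ meets at most $s\,2^d(d+1)^q$ orbits of $G$. Each orbit of $G$ has at most $d!$ nodes with a given support. A class therefore has multiplicity at most

$$s'=s\,2^d(d+1)^q\,d!.$$

The corresponding class of $B$ consists of the nodes with the same colors.

**The tower of cosets.** List the unions of at most two classes as $C_1,\dots,C_t$. Let $A_j$ keep all diagonal labels and the labels of pairs contained in one of $C_1,\dots,C_j$. Give every other pair a new blank label. Define $B_j$ in the same way, and let $\Phi_j$ be the set of isomorphisms $A_j\to B_j$.

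Each $A_j$ inherits the indexing and satisfies the assumptions of Sections C.1 and C.2. The set $\Phi_0$ consists of all color-preserving bijections, and $\Phi_t$ is the set of isomorphisms $A\to B$.

**One step.** Suppose that we have $\Phi_{j-1}=\phi\Gamma$, with generators of $\Gamma=\operatorname{Aut}(A_{j-1})$. Put $C=C_j$ and $a=2s'(\rho+d+1)^d$. Define two structures of arity $a$.

- The structure $\tilde A$ has node set $C$. A tuple is labelled by its $\Gamma$-orbit and by the labels in $A$ of all pairs of its entries.
- The structure $\tilde B$ has node set $\phi C$. A tuple $\bar y$ is labelled by the $\Gamma$-orbit of $\phi^{-1}\bar y$ and by the labels in $B$ of all pairs of its entries.

Since $G$ normalizes $\Gamma$, it permutes the $\Gamma$-orbits. So $\tilde A$ has a $d$-indexing of multiplicity at most $2s'$.

A bijection $f:C\to\phi C$ is an isomorphism $\tilde A\to\tilde B$ exactly when it preserves the labels of pairs and $\phi^{-1}f$ agrees with an element of $\Gamma$ on each $a$-tuple. We have $|C\cap N[X]|\le a$ whenever $|X|\le\rho+d$. By Lemma C.3, applied to $A_{j-1}$, the second condition holds exactly when $\phi^{-1}f$ extends to an element of $\Gamma$. Therefore the isomorphisms $\tilde A\to\tilde B$ are precisely the restrictions to $C$ of the members of $\Phi_j$.

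Apply Theorem 3.3 to $\tilde A$ and $\tilde B$. If they are not isomorphic, then $\Phi_j$ is empty and we reject. Otherwise we obtain an isomorphism $f$ and generators of $\operatorname{Aut}(\tilde A)$.

Lift $\phi^{-1}f$ to some $\gamma\in\Gamma$. Let $\Gamma'$ be generated by lifts of the generators of $\operatorname{Aut}(\tilde A)$ together with the pointwise stabilizer of $C$ in $\Gamma$. Then $\Phi_j=\phi\gamma\Gamma'$ and $\Gamma'=\operatorname{Aut}(A_j)$.

There are at most $n^2$ steps, where $n=|N|$. Each takes polynomial time, because $a$, $d$, $s'$ and $q$ are fixed. ∎

## D. Examples

**Example D.1 (A Model That Is Not SD).** Assign items $i$ of weight $w_i$ to at least two identical bins $k$, with balanced loads:

$$\sum_kx_{ik}=1\quad\forall i,\qquad\sum_iw_i(x_{ik}-x_{il})\le\Delta\quad\forall k\ne l,\qquad x_{ik}\in\{0,1\}.$$

SD requires the nodes with non-unique colors to split into mutually disconnected groups, with distinct colors inside each group. Suppose that $w_i\ne0$. Permuting the bins is an automorphism, so $x_{i1}$ and $x_{i2}$ have the same color, and the balance row $(1,2)$ has a non-unique color. Both variables are adjacent to this row. They would therefore lie in the same group, which is impossible.

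No sampling of nonzero weights makes this model SD. It is an indexed model of width two, so Corollary 3.4 applies at every size.

**Example D.2 (SD Instances).** Let $S_1,\dots,S_m$ be the groups of an SD instance. Take $V=\{1,\dots,m\}$. Give the nodes of $S_i$ the support $\{i\}$, and give all other nodes the empty support. Let $\pi\in\operatorname{Sym}(V)$ send each node of $S_i$ to the node of the same color in $S_{\pi(i)}$.

The coloring is stable, and each node has at most one neighbor of any given non-unique color unless its own color is unique. Hence every such $\pi$ is an automorphism. This is a 1-indexing with $q=1$ and color multiplicity one, so Theorem 3.6 applies.

**Example D.3 (Precedences, Periods and Identical Machines).** Let $x_{jtk}\in\{0,1\}$ schedule job $j$ in period $t\ge1$ on machine $k$, at cost $c_{jt}$. Given an arbitrary acyclic precedence graph $E$, impose

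$$\sum_{t,k}x_{jtk}=1,\qquad\sum_jw_jx_{jtk}\le u_t,\qquad\sum_{t,k}t\,(x_{jtk}-x_{itk})\ge1\quad\forall(i,j)\in E.$$

Add balance rows as in Example D.1 for all pairs of machines. Jobs and periods are structured, and machines form the only free set.

At generic data, the cost of a variable determines its job and period. The structured indices of each constraint are then determined by its right-hand side or by the colors of its variables. The instance is anchored, so Corollary 3.7 applies for every precedence graph and all sizes.
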